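# The Feature Kernel of Soft-ReLU Networks at He Initialisation: Onset Depth and Peak Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU gate has zero derivative almost everywhere, so the gradient of a ReLU network does not record how its gates respond to the weights. Lakshminarayanan and Singh recover this response by giving the gates a finite sharpness $\beta$. The neural tangent kernel then contains a *feature kernel* alongside the *value kernel*. We prove matching lower and upper bounds on the depth at which the feature kernel takes over, and on the exponent of its largest value. The results concern diagonal kernel entries of bias-free, fully connected networks of width $w$ at Gaussian He initialisation, as $w,\beta\to\infty$ with $\log\beta\le\sqrt w$. They hold for every symmetric, monotone $C^1$ soft gate with exponential tails, including those of Swish and GELU.

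The feature kernel overtakes the value kernel at depth of order $\beta$ when $\beta=O(w)$, and at depth $(\frac45+o(1))\,w\log(\beta/w)$ when $\beta\gg w$. Its maximum over all depths is $\exp(\Theta(\min\{\beta^2,w^{2/3}\}))$ in probability, and we find the limit law of the exponent. For $\beta=w^\kappa$ with $\kappa>1/3$, there is a range of depths in which the feature kernel is exponential in a power of $w$, although the output agrees asymptotically with that of the ReLU network with the same weights.

## 1 Introduction

The early behaviour of gradient descent in a deep neural network (DNN) is governed by the *neural tangent kernel* (NTK), the Gram matrix of the gradients of the output with respect to the weights [Jacot et al., 2018]. Lakshminarayanan and Singh [2020] examine this kernel path by path. They write the output as an inner product of a *neural path feature* (NPF), which holds the gates, and a *neural path value* (NPV), which holds the weights. Differentiating the two factors gives

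$$K=K^v+K^\phi+K^{cross},$$

where $K^v$ accounts for changes of the NPVs and $K^\phi$ for changes of the NPFs.

For ReLU, $K^\phi=0$. To bring NPF learning into the analysis, they replace the hard gate by a logistic gate of sharpness $\beta$, and call the resulting activation *soft-ReLU*. It differs from ReLU by $O(1/\beta)$ uniformly, so one may hope that a large $\beta$ reveals the gate dynamics while changing little else. This paper shows how far that hope extends in depth.

**Research Gap I (Onset):** At width $w$ and sharpness $\beta$, up to what depth is $K^\phi$ a small correction to $K^v$? Can a better shape of gate extend this range?

**Research Gap II (Size):** How large can $K^\phi$ become beyond this range? Does it stay moderate as long as the soft network has the same output as the ReLU network?

Section 4 answers these questions at He initialisation, for a single input, under Assumptions 1 and 2. The mechanism is a feedback between the signal and the gates. At finite width the norm of the signal drifts downwards, which makes the gates effectively softer. Softer gates amplify the gradient and shrink the signal further.

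## 2 Standard Regime: Soft Gates and Their Two Kernels

**Notation:** The constants $C,c>0$ depend only on the gate and may change from line to line. We write $X=O_P(h)$ if $X/h$ is bounded in probability, and $X=o_P(h)$ if $X/h\to0$ in probability. Convergence in law is denoted by $\Rightarrow$. Scalar functions act on vectors entrywise, and $\odot$ is the entrywise product.

### 2.1 Gates

**Assumption 1 (Soft Gate).** *The function $\gamma:\mathbb R\to(0,1)$ is $C^1$ and non-decreasing, with $\gamma(u)+\gamma(-u)=1$, $\gamma(+\infty)=1$ and $\gamma'(u)\le Ce^{-c|u|}$.*

The activation is $q\mapsto q\gamma(\beta q)$. The logistic gate gives soft-ReLU (Swish), and the Gaussian distribution function gives GELU. The hard gate is $\gamma_r(u)=\mathbb 1_{\{u>0\}}$.

Put $\zeta(u)=u\gamma'(u)$ and $D=\gamma+\zeta$, so that the activation has derivative $D(\beta q)$. The gate enters our limits through two positive numbers:

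$$a=\sqrt{\tfrac2\pi}\int\zeta(u)^2\,du,\qquad \lambda=\sqrt{\tfrac2\pi}\int u^2\gamma(u)(1-\gamma(u))\,du .$$

### 2.2 Value and Feature Kernels

Let $\Theta(1)\in\mathbb R^{d_{in}\times w}$ and $\Theta(2),\Theta(3),\ldots\in\mathbb R^{w\times w}$ have independent $N(0,\sigma^2)$ entries, with $\sigma^2=2/w$. Set

$$z(0)=x,\qquad q(l)=\Theta(l)^\top z(l-1),\qquad z(l)=q(l)\odot\gamma(\beta q(l)).$$

The network of depth $d$ outputs $\hat y_d=q(d,1)$, the first coordinate of $q(d)$. Networks of different depths thus share their hidden layers. We take $\sigma\|x\|=1$. Any other non-zero input replaces $\beta$ by $\beta\sigma\|x\|$ and multiplies all the kernels by a common factor.

In the path-view, $\hat y_d=\langle\phi,v\rangle$. For each path, $\phi$ holds the input coordinate times the product of the gates, and $v$ holds the product of the weights. The gradient is $\psi=\psi^v+\psi^\phi$. The *value gradient* $\psi^v=\langle\phi,\nabla v\rangle$ treats the gates as constants, and the *feature gradient* is $\psi^\phi=\langle\nabla\phi,v\rangle$. We study

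$$K_d=\sigma^2\|\psi\|^2,\qquad K^v_d=\sigma^2\|\psi^v\|^2,\qquad K^\phi_d=\sigma^2\|\psi^\phi\|^2 .$$

With this normalisation a ReLU network has $\mathbb EK_d=d$. The triangle inequality gives

$$\Big|\sqrt{K_d^\phi}-\sqrt{K_d}\Big|\le\sqrt{K^v_d}.\tag{1}$$

### 2.3 Effective Sharpness

Let $r_l=\sigma\|z(l-1)\|$ and $g_l=q(l)/r_l$. The vectors $g_l$ are independent and standard Gaussian. The gates of layer $l$ are $\gamma(b_lg_l)$, where $b_l=\beta r_l$ is the *effective sharpness*. It is a Markov chain:

$$b_1=\beta,\qquad b_{l+1}^2=R_l\,b_l^2,\qquad R_l=\sigma^2\|g_l\odot\gamma(b_lg_l)\|^2 .$$

For a scalar $g\sim N(0,1)$, define

$$\nu(b)=2\mathbb E[g^2\gamma(bg)^2],\qquad \mu(b)=2\mathbb E[D(bg)^2],\qquad m(b)=\max\{\mu(b),\,2\mathbb E[g^2D(bg)^2]\}.$$

**Lemma 2.1 (One Layer).** *Let $g,h$ be jointly Gaussian standard variables with any correlation.*

*(i) We have $\frac12\le\nu(b)<1$ and $1-\nu(b)\asymp\min\{1,b^{-3}\}$. As $b\to\infty$, $1-\nu(b)\sim\lambda b^{-3}$.*

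*(ii) We have $\mu(b)=\nu(b)+2\mathbb E[\zeta(bg)^2]$, and $\log(\mu(b)/\nu(b))\ge c/b$ for $b\ge1$. Both $\mu$ and $m$ equal $1+a/b+O(b^{-3})$ as $b\to\infty$, and both tend to $\frac12$ as $b\to0$.*

*(iii) We have $2\mathbb E[D(bg)^2h^2]\le m(b)$, $\ 2\mathbb E[\gamma(bg)^2h^2]\le\nu(b)$, and $\mathbb E[(|\zeta|+\zeta^2)(bg)\,h^2]\le C/b$.*

*(iv) For $f\in\{\gamma^2,D^2,\gamma^2+|\zeta|\}$, the variable $2f(bg)h^2$ has mean at least $\frac12$. Its mean is $1+O(1/b)$ and its variance is $5+O(1/b)$. For $f=\gamma^2$ and $h=g$, both errors are $O(\min\{1,b^{-3}\})$.*

*Proof.* If $|f_0(u)|\le Ce^{-c|u|}$, the substitution $u=bg$ gives

$$\mathbb E\big[|f_0(bg)|\,|g|^j|h|^k\big]\le C_{j,k}\,b^{-1-j}.\tag{2}$$

(i) Since $\gamma(u)^2+\gamma(-u)^2=1-2\gamma(u)(1-\gamma(u))$, we have $1-\nu(b)=2\mathbb E[g^2\gamma(bg)(1-\gamma(bg))]$. This is continuous, lies in $(0,\frac12]$, and tends to $\frac12$ as $b\to0$. The same substitution gives its behaviour at infinity.

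(ii) We have $D^2=(u\gamma^2)'+\zeta^2$. Gaussian integration by parts turns the expectation of the first term into $\mathbb E[g^2\gamma(bg)^2]$, which proves the identity. The quantity $2\mathbb E\zeta(bg)^2$ is positive, continuous, and equal to $a/b+O(b^{-3})$. By (2), $2\mathbb E[g^2D(bg)^2]=1+O(b^{-3})$. Finally, $D(0)=\frac12$.

(iii) The conditional mean $\mathbb E[h^2\mid g]$ is a convex combination of $1$ and $g^2$, which gives the first bound. Both $g^2$ and $\gamma(bg)^2+\gamma(-bg)^2$ are non-decreasing in $|g|$. Hence $2\mathbb E\gamma(bg)^2\le\nu(b)$, which gives the second. The third is (2).

(iv) Use the symmetry $(g,h)\mapsto(-g,-h)$. Since $D(u)+D(-u)=1$, each $f$ satisfies $f(u)+f(-u)\ge\frac12$. The same symmetry shows that $2\gamma_r(g)h^2$ has mean $1$ and second moment $6$. Now apply (2) to $f-\gamma_r$ and $f^2-\gamma_r$. ∎

By (ii), the gain $\mu$ of the gradient exceeds the gain $\nu$ of the signal by exactly the energy of the gate derivative. No soft gate makes this excess vanish.

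## 3 Large-Width Regime: Comparison with Earlier Work

At infinite width, $R_l=\nu(b_l)$ is deterministic, and $\mu$ is the multiplier that separates order from chaos in Poole et al. [2016] and Schoenholz et al. [2017]. When this multiplier exceeds one at a fixed point, the limiting NTK grows exponentially with depth [Hayou et al., 2019; Xiao et al., 2020]. We take this idea from those works. With Lemma 2.1, it suggests an onset at depth of order $\beta$ and a peak of $\exp(\Theta(\beta^2))$. We show that the first prediction is correct only for $\beta=O(w)$, and the second only for $\beta^3=O(w)$.

At finite width, Hanin and Nica [2020a,b] analysed gradients and the NTK of ReLU networks with depth proportional to width. The drift $-5/(2w)$ of the log squared norm, which produces our constant $4/5$, appears in their work. ReLU is scale invariant, so there the norm does not act back on the gates.

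Roberts et al. [2022] classify the critical fixed points of Swish and GELU and expand perturbatively in $d/w$. Li et al. [2022] obtain diffusion limits in depth for activations shaped towards the identity. We also use a diffusion limit, for activations that approach ReLU. Chatterji et al. [2021] give sufficient conditions on the sharpness for training deep Swish networks. We know of no earlier result that locates the finite-width onset of $K^\phi$ or identifies the exponent $w^{2/3}$.

## 4 Finite-Width Regime

**Assumption 2 (Joint Limit).** *$w\to\infty$ and $\beta\to\infty$, with $\log\beta\le\sqrt w$.*

Assumptions 1 and 2 are in force from now on. Put $T=\min\{\beta^3,w\}$, and note that $\log\beta=o(T^{2/3})$.

**Theorem 4.1 (Onset).** *Let $d=O(T\log\beta)$ and fix $\varepsilon>0$. The following limits hold in probability.*

*(i) Suppose $\beta=O(w)$. Then $K^\phi_d/K^v_d\to0$ if $d/\beta\to0$, and $K^\phi_d/K^v_d\to\infty$ if $d/\beta\to\infty$.*

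*(ii) Suppose $\beta/w\to\infty$. Then $K^\phi_d/K^v_d\to0$ if $d\le(\frac45-\varepsilon)w\log\frac\beta w$, and $K^\phi_d/K^v_d\to\infty$ if $d\ge(\frac45+\varepsilon)w\log\frac\beta w$.*

**Theorem 4.2 (Same Output, Different Kernel).** *Fix $\kappa>\frac13$ and $t$ with $\max\{0,\kappa-1\}<t<\kappa-\frac13$. Let $\beta=w^\kappa$ and $d=\lfloor\frac45\,t\,w\log w\rfloor$. Let $\hat y^0_d$ be the output of the ReLU network with the same weights and input. Then*

$$\hat y_d/\hat y_d^0\to1\ \text{ in probability},\qquad K_d^v=O_P(d),\qquad K^\phi_d=\exp\big(w^{1+t-\kappa+o_P(1)}\big).$$

To describe the peak, let $B$ be a standard Brownian motion. For $y>0$, define

$$dY_s=\big(\tfrac{15}8Y_s-1\big)ds+\tfrac{3\sqrt5}2Y_s\,dB_s,\quad Y_0=y,\qquad Z(y)=\int_0^{\inf\{s:Y_s=0\}}Y_s^{-1/3}\,ds .$$

Lemma 4.5 shows that, as $y\to\infty$, $Z(y)$ converges in law to a positive, finite, non-constant variable $Z(\infty)$.

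**Theorem 4.3 (Peak).** *We have $\sup_dK_d^v=O_P((T\log\beta)^3)$. In contrast, for $M=\log\sup_dK^\phi_d$, the ratio $M/\min\{\beta^2,w^{2/3}\}$ is bounded away from $0$ and $\infty$ in probability. More precisely:*

*(i) If $\beta^3/w\to0$, then $M/\beta^2\to a/\lambda$ in probability.*

*(ii) If $\beta^3/w\to\theta\in(0,\infty]$, then*
$$\frac M{w^{2/3}}\Rightarrow a\Big(\frac2{3\lambda}\Big)^{1/3}Z\Big(\frac{2\theta}{3\lambda}\Big).$$

*The same conclusions hold for $\log\sup_dK_d$.*

| Sharpness | Onset depth | Logarithm of the peak |
|---|---|---|
| $\beta\ll w^{1/3}$ | order $\beta$ | $(a/\lambda)\,\beta^2$ |
| $w^{1/3}\ll\beta=O(w)$ | order $\beta$ | $a\,(2/(3\lambda))^{1/3}Z(\infty)\,w^{2/3}$ |
| $w\ll\beta\le e^{\sqrt w}$ | $\frac45w\log(\beta/w)$ | $a\,(2/(3\lambda))^{1/3}Z(\infty)\,w^{2/3}$ |

Table 1: The feature kernel in three regimes.

**Remark on Theorem 4.1:** Within the range of the theorem, keeping $K^\phi$ negligible at depth $d\gg w$ requires $\beta\ge w\,e^{(5/4-o(1))d/w}$. The constant $5/4$ is optimal and is the same for all gates. The theorem also holds for the spectral norms of the kernel matrices on a dataset of fixed size with equal input norms, since both matrices are positive semidefinite.

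**Remark on Theorems 4.2 and 4.3:** In the window of Theorem 4.2, the feature kernel grows doubly exponentially in $d/w$, while the ReLU kernel has mean $d$. Agreement of the outputs therefore does not justify using the soft kernel for the ReLU network. Once $\beta\gg w^{1/3}$, further sharpening leaves the limit law of the peak unchanged.

**Remark on scope:** The results are asymptotic and concern initialisation. We make no claim about trained networks, or about networks with biases, normalisation layers or other weight variances.

The rest of this section develops the tools. Section 5 proves the theorems.

### 4.1 A Forward Form of the Kernels

Let $\Xi$ be an independent copy of $\Theta$. Let $\dot q(l)$ be the derivative of $q(l)$ in the direction $\Xi$. Let $\dot q^v(l)$ be the same derivative with the gates held constant, and put $\dot q^\phi=\dot q-\dot q^v$. Then $\dot q(1)=\dot q^v(1)=\Xi(1)^\top x$. With $D,\gamma,\zeta$ evaluated at $b_lg_l$,

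$$\begin{aligned}
\dot q(l+1)&=\Theta(l+1)^\top(D\odot\dot q(l))+\Xi(l+1)^\top z(l),\\
\dot q^v(l+1)&=\Theta(l+1)^\top(\gamma\odot\dot q^v(l))+\Xi(l+1)^\top z(l),\\
\dot q^\phi(l+1)&=\Theta(l+1)^\top(\gamma\odot\dot q^\phi(l)+\zeta\odot\dot q(l)).
\end{aligned}$$

Let $\mathcal F_l$ be generated by the first $l$ layers of $\Theta$ and $\Xi$. Note that $b_l$ is $\mathcal F_{l-1}$-measurable. Given $\mathcal F_{l-1}$, the tuples $(q,\dot q,\dot q^v,\dot q^\phi)(l,i)$, for $i\le w$, are i.i.d. centred Gaussian vectors. Denote the variances of their four entries by $r_l^2,U_l,U_l^v,U_l^\phi$.

**Lemma 4.1.** *Conditionally on $(b_1,\dots,b_d)$, the variable $K_d$ has the same law as $U_d$. The same holds for $K^v_d$ and $U_d^v$, and for $K_d^\phi$ and $U^\phi_d$.*

*Proof.* The variable $\dot q(d,1)=\langle\psi,\Xi\rangle$ is $N(0,K_d)$ given $\Theta$, and it is $N(0,U_d)$ given $\mathcal F_{d-1}$. The vector $\mathbf b=(b_1,\dots,b_d)$ is measurable with respect to both. Computing the conditional characteristic function in these two ways gives

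$$\mathbb E[e^{-s^2K_d/2}\mid\mathbf b]=\mathbb E[e^{-s^2U_d/2}\mid\mathbf b]\quad\text{for all }s.$$

Laplace transforms determine laws. The other two cases are identical. ∎

Let $h_l,h_l^v,h^\phi_l$ be the three derivative vectors divided by their conditional standard deviations. If $U_l^\phi=0$, take $h_l^\phi=g_l$. We have $U_1=U^v_1=1$ and $U_1^\phi=0$. Using $(\gamma s+\zeta s')^2\le(\gamma^2+|\zeta|)s^2+(|\zeta|+\zeta^2)s'^2$ for the last relation,

$$U_{l+1}=A_lU_l+r_{l+1}^2,\qquad U^v_{l+1}=A^v_lU^v_l+r_{l+1}^2,\qquad U^\phi_{l+1}\le A^\phi_lU^\phi_l+J_lU_l.\tag{3}$$

Here, with the gate functions evaluated at $b_lg_{l,i}$,

$$\begin{aligned}
A_l&=\tfrac2w\textstyle\sum_iD^2\,h_{l,i}^2,& A^v_l&=\tfrac2w\textstyle\sum_i\gamma^2\,(h^v_{l,i})^2,\\
A^\phi_l&=\tfrac2w\textstyle\sum_i(\gamma^2+|\zeta|)(h^\phi_{l,i})^2,& J_l&=\tfrac2w\textstyle\sum_i(|\zeta|+\zeta^2)h_{l,i}^2 .
\end{aligned}$$

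### 4.2 Products of Layer Gains

**Definition 4.1.** *An adapted sequence $X_l\ge0$ is* regular *if, given $\mathcal F_{l-1}$, its mean $\bar X_l$ lies in $[\frac13,C]$, its fourth central moment is at most $C/w^2$, and the probability of $X_l<\frac14$ is at most $Ce^{-cw}$. Its* drift *is*

$$\delta_l(X)=\log\bar X_l-\frac{\operatorname{Var}(X_l\mid\mathcal F_{l-1})}{2\bar X_l^2}.$$

**Lemma 4.2.** *If $X$ is regular and $N\le w^2$ is deterministic, then*

$$\max_{k\le l\le N}\Big|\sum_{k\le j<l}\big(\log X_j-\delta_j(X)\big)\Big|=O_P\big(\sqrt{N/w}\big).$$

*Proof.* Let $F(s)=\log\max\{s,\frac14\}$. With probability tending to one, $F(X_j)=\log X_j$ for all $j\le N$. On $[0,\infty)$, the function $F$ differs from its second-order Taylor polynomial at $\bar X_j$ by at most $C|s-\bar X_j|^3$. Hence

$$\mathbb E[F(X_j)\mid\mathcal F_{j-1}]=\delta_j(X)+O(w^{-3/2}).\tag{4}$$

Since $F$ is Lipschitz, the conditional variance of $F(X_j)$ is $O(1/w)$. Apply Doob's maximal inequality, and note that $Nw^{-3/2}\le\sqrt{N/w}$. ∎

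We use the standard lower-tail bound for an average $X$ of $w$ i.i.d. non-negative variables with bounded second moment:

$$\mathbb P(X\le\mathbb EX-s)\le e^{-cws^2}.\tag{5}$$

By (5) and Lemma 2.1(iv), the sequences $R$, $A$ and $A^\phi$ are regular, and each has drift

$$\delta_l=-\tfrac5{2w}+O(1/b_l).\tag{6}$$

For $R$ we have more precisely $\delta_l(R)=\log\nu(b_l)-\frac5{2w}+O(\min\{1,b_l^{-3}\}/w)$. By Lemma 2.1(i), for large $w$,

$$-\tfrac5{2w}-Cb_l^{-3}\le\delta_l(R)\le-\tfrac5{2w}.\tag{7}$$

**Lemma 4.3 (Kernel Bounds).**

*(i) For every $d$, $\ \mathbb E\big[K_d/\prod_{l<d}m(b_l)\big]\le d$ and $\mathbb E\big[K^v_d/\prod_{l<d}\nu(b_l)\big]\le d$.*

*(ii) For deterministic $1\le k\le d\le w^2$,*
$$K_d\ge k\prod_{l<k}\nu(b_l)\prod_{k\le l<d}\mu(b_l)\cdot e^{-O_P(1+d/w)}.$$

*(iii) Let $\tau$ be a stopping time of $(b_l)$, and let $N\le w^2$ be deterministic. On $\{\tau\le N\}$, we have $K_\tau\ge\prod_{l<\tau}\mu(b_l)\cdot e^{-O_P(1+N/w)}$.*

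*Proof.* By Lemma 4.1, applied on each event $\{\tau=d\}$ for (iii), it suffices to prove the claims for $U$ and $U^v$.

The conditional means of $R_l$ and $A^v_l$ are at most $\nu(b_l)$, and that of $A_l$ is at most $m(b_l)$. Since $\nu\le m$, part (i) follows from (3) by induction.

For the lower bounds, we follow the part of the derivative that is orthogonal to the signal. Gaussian regression gives

$$\dot q(l)=\alpha_lg_l+\sqrt{V_l}\,g'_l .$$

Here $\alpha_l$ and $V_l\le U_l$ are $\mathcal F_{l-1}$-measurable, and $g_l'$ is standard Gaussian and independent of $(\mathcal F_{l-1},g_l)$. Let $P_l$ be the projection orthogonal to $z(l)$. Then $V_1=1$ and

$$V_{l+1}=\sigma^2\|P_l(D\odot\dot q(l))\|^2+r_{l+1}^2 .$$

Anderson's inequality [1955] states that translating a centred Gaussian vector cannot increase the probability that it lies in a symmetric convex set. So, given $(\mathcal F_{l-1},g_l)$, the first term stochastically dominates $V_lQ_l$, where

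$$Q_l=\sigma^2\|P_l(D\odot g'_l)\|^2=\sigma^2\|D\odot g_l'\|^2-\sigma^2\Big\langle \frac{z(l)}{\|z(l)\|},D\odot g'_l\Big\rangle^2 .$$

Adjoin an independent uniform variable to each layer of the filtration. Quantile coupling then gives an adapted $X_l$ with the conditional law of $Q_l$, such that $V_{l+1}\ge X_lV_l+r_{l+1}^2$.

Given $\mathcal F_{l-1}$, the first term of $Q_l$ is an i.i.d. average with mean $\mu(b_l)\ge\frac12$. Given also $g_l$, the inner product is Gaussian with variance at most $C$. Hence $X$ is regular, with drift $\log\mu(b_l)+O(1/w)$. Applying Lemma 4.2 to $X$ and $R$ gives, uniformly in $k\le d\le N$,

$$U_d\ge\sum_{j\le k}\ \prod_{l<j}R_l\prod_{j\le l<d}X_l\ \ge\ e^{-O_P(1+N/w)}\sum_{j\le k}\ \prod_{l<j}\nu(b_l)\prod_{j\le l<d}\mu(b_l).$$

Since $\mu\ge\nu$, the term $j=k$ is the smallest. This proves (ii) and (iii). ∎

### 4.3 Decay of the Effective Sharpness

Put $\bar b_l=\beta e^{-5(l-1)/(4w)}$.

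**Lemma 4.4 (Early Layers).** *Let $d\le w^2$.*

*(i) Uniformly in $l\le d$, $\ b_l\le\bar b_l\,e^{O_P(\sqrt{d/w})}$.*

*(ii) Suppose $e^{L\sqrt{d/w}}\sum_{l\le d}\bar b_l^{-3}\to0$ for every fixed $L$. Then $b_l=\bar b_l\,e^{O_P(1+\sqrt{d/w})}$, uniformly in $l\le d$.*

*Proof.* By Lemma 4.2 and (7), there is a variable $\Delta=O_P(\sqrt{d/w})$ such that, for all $l\le d$,

$$-\Delta-C\sum_{j<l}b_j^{-3}\le\log(b_l/\bar b_l)\le\Delta .$$

This gives (i). In (ii), $Ce^{3\Delta+3}\sum_{l\le d}\bar b_l^{-3}\le1$ with probability tending to one. On that event, induction on $l$ gives $b_l\ge\bar b_le^{-\Delta-1}$. ∎

From now on, let

$$\tau=\min\{l:b_l<1\},\qquad S=\sum_{l<\tau}\frac1{b_l}.$$

**Lemma 4.5 (All Layers).**

*(i) For the chain started at any $b>0$, $\ \mathbb E\sum_{l\ge1}\min\{b_l^2,1/b_l\}\le Cb^2$.*

*(ii) For fixed $\varepsilon_0\in(0,1]$, the number $N_0$ of layers with $b_l\ge\varepsilon_0$ is $O_P(T\log\beta)$. In particular, $\tau=O_P(T\log\beta)$.*

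*(iii) If $\beta^3/w\to0$, then $S/\beta^2\to1/\lambda$ in probability. If $\beta^3/w\to\theta\in(0,\infty]$, then*
$$S/w^{2/3}\Rightarrow\big(\tfrac2{3\lambda}\big)^{1/3}Z\big(\tfrac{2\theta}{3\lambda}\big).$$
*Here $Z(\infty)$ exists and is positive, finite and non-constant. In all cases, $S/T^{2/3}$ is bounded away from $0$ and $\infty$ in probability.*

*Proof.* (i) We have

$$\mathbb E[b_l^2-b_{l+1}^2\mid\mathcal F_{l-1}]=b_l^2(1-\nu(b_l))\ge c\min\{b_l^2,1/b_l\}.$$

Sum over $l$. This also shows that $b_l^2$ is a supermartingale.

(ii) The supermartingale property gives $\sup_lb_l=O_P(\beta)$. With (i), this yields $N_0=O_P(\beta^3)$.

Next, let $R$ be the gain at sharpness $b$. For $p\in\{\frac12,\frac32\}$, Taylor's formula gives

$$\mathbb ER^p=1+p(\nu(b)-1)+\tfrac{p(p-1)}2\mathbb E(R-1)^2+O(w^{-3/2}+b^{-9}).\tag{8}$$

Hence $\mathbb E\sqrt R\le1-c/w$ for large $b$ and $w$. For bounded $b$, the same bound follows from $\mathbb E\sqrt R\le\sqrt{\nu(b)}$. Thus $\mathbb P(b_l\ge\varepsilon_0)\le(\beta/\varepsilon_0)e^{-c(l-1)/w}$, and $\mathbb EN_0=O(w\log\beta)$. The two bounds on $N_0$ give (ii).

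(iii) **Finite $\theta$:** Suppose $\beta^3/w\to\theta\in[0,\infty)$. Consider the chain $y_l=b_l^3/\beta^3$ with time step $\beta^{-3}$. Its increment from $y$ is $I=y(R^{3/2}-1)$. By (8) and Lemma 2.1, uniformly for $y$ in compact subsets of $(0,\infty)$,

$$\beta^3\,\mathbb EI\to\tfrac{15}8\theta y-\tfrac32\lambda,\qquad \beta^3\,\mathbb EI^2\to\tfrac{45}4\theta y^2,\qquad\beta^3\,\mathbb EI^4\to0 .$$

We use the diffusion approximation for Markov chains [Stroock and Varadhan, 1979, §11.2]. If the first two moments of the increments, per unit time, converge locally uniformly to the drift and variance of an equation with Lipschitz coefficients, and the fourth moment per unit time vanishes, then the chains converge in law to its solution. So, up to its exit from any interval $(\eta,1/\eta)$, our chain converges to

$$d\tilde Y_s=\big(\tfrac{15}8\theta\tilde Y_s-\tfrac32\lambda\big)ds+\tfrac32\sqrt{5\theta}\,\tilde Y_s\,dB_s,\qquad\tilde Y_0=1 .$$

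The solution is

$$\tilde Y_s=W_s\Big(1-\tfrac32\lambda\int_0^sW_u^{-1}du\Big),\qquad W_s=\exp\big(\tfrac32\sqrt{5\theta}B_s-\tfrac{15}4\theta s\big).$$

It reaches zero in finite time and at a linear rate, so $\int\tilde Y_s^{-1/3}ds$ up to that time is finite.

Now $S/\beta^2=\sum_{l<\tau}\beta^{-3}y_l^{-1/3}$. The exit time from $(\eta,1/\eta)$ is almost surely a continuous functional at $\tilde Y$, because $\tilde Y$ is non-degenerate there if $\theta>0$ and strictly decreasing if $\theta=0$. The part of the sum before the exit therefore converges in law to the corresponding integral.

The chain exits at the top with probability at most $\eta^{2/3}$, by the supermartingale property. After an exit at the bottom, the rest of the sum has mean at most $C\eta^{2/3}$, by (i). Letting $\eta\to0$ gives $S/\beta^2\Rightarrow\int\tilde Y_s^{-1/3}ds$.

For $\theta=0$, the integral equals $1/\lambda$. For $\theta>0$, the substitution $Y_s=\frac{2\theta}{3\lambda}\tilde Y_{s/\theta}$ gives the stated limit.

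**Infinite $\theta$:** Fix $L$, and let $\tau_L$ be the first layer with $b_l\le Lw^{1/3}$. By (ii) and (5), with probability tending to one, $R_l\ge1-w^{-1/4}$ for all $l<\tau_L$. Hence $b_{\tau_L}^3/w\to L^3$ in probability. The strong Markov property and the finite case give

$$w^{-2/3}\sum_{\tau_L\le l<\tau}\frac1{b_l}\Rightarrow\big(\tfrac2{3\lambda}\big)^{1/3}Z\big(\tfrac{2L^3}{3\lambda}\big).\tag{9}$$

For the earlier layers, let $\tau'$ be the smaller of $\tau_L$ and the first $l$ with $R_{l-1}<\frac14$. Then $\tau'=\tau_L$ with probability tending to one. Put

$$\omega_l=\beta^{-1}\prod_{j<l}\max\{R_j,\tfrac14\}^{-1/2}.$$

We have $\omega_l=1/b_l$ for $l<\tau'$, and $\omega_l\le2/(Lw^{1/3})$ for $l\le\tau'$. Jensen's inequality, (5) and $\mathbb E\sqrt R\le1-c/w$ give $\mathbb E[\omega_{l+1}\mid\mathcal F_{l-1}]\ge(1+c/w)\omega_l$. Summing the increments up to $\tau'$,

$$\mathbb E\sum_{l<\tau'}\frac1{b_l}\le\frac{Cw^{2/3}}L .$$

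The law of $S/w^{2/3}$ is therefore asymptotically within Prokhorov distance $O(L^{-1/2})$ of the law in (9). So the laws in (9) are Cauchy as $L\to\infty$, and $S/w^{2/3}$ converges to their limit. This defines a finite $Z(\infty)$.

By (9), $Z(\infty)$ stochastically dominates $Z(1)$. The latter is positive, and it is unbounded because $Y$ stays in $[\frac12,2]$ for any given time with positive probability. Hence $Z(\infty)$ is positive and non-constant. The last assertion of (iii) follows by passing to subsequences along which $\beta^3/w$ converges in $[0,\infty]$. ∎

## 5 Proofs: Value Kernel vs Feature Kernel

### 5.1 Proof of Theorem 4.1

Note that $d=O(w^{3/2})$, so the lemmas of Section 4 apply.

**Below the threshold:** Put $\eta=\sum_{l\le d}1/\bar b_l$ and $\rho=1+\sqrt{d/w}$. In case (i), $\eta=O(d/\beta)$ and $\rho=O(1)$. In case (ii), $\eta\le C(\beta/w)^{-5\varepsilon/4}$ and $\rho\le1+\sqrt{\log(\beta/w)}$. In both cases,

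$$\eta\,e^{L\rho}\to0\quad\text{for every fixed }L.\tag{10}$$

Since $\sum_{l\le d}\bar b_l^{-3}\le\eta^3$, Lemma 4.4(ii) applies. It gives $\sum_{l\le d}1/b_l\le\eta e^{O_P(\rho)}=o_P(1)$.

By Lemma 4.2 and (6), each product of $R$, $A$ or $A^\phi$ over layers $k\le j<l$ equals $e^{-5(l-k)/(2w)+O_P(\rho)}$, uniformly in $k\le l\le d$. Unrolling (3) gives, uniformly in $l\le d$,

$$U_l=l\,e^{-5l/(2w)+O_P(\rho)},\qquad U_d^\phi\le d\,e^{-5d/(2w)+O_P(\rho)}\sum_{l<d}J_l .$$

By Lemma 2.1(iii), $\mathbb E[J_l\mid\mathcal F_{l-1}]\le C/b_l$. So for every $s>0$,

$$\mathbb E\sum_lJ_l\,\mathbb 1\Big\{\sum_{j\le l}1/b_j\le s\Big\}\le Cs.$$

It follows that $\sum_{l<d}J_l\le\eta e^{O_P(\rho)}$. Lemma 4.1 transfers the bounds on $U_d$ and $U_d^\phi$ separately to $K_d$ and $K^\phi_d$. Thus $K_d^\phi/K_d\le\eta e^{O_P(\rho)}$, which tends to zero by (10). By (1), $K_d^\phi/K_d^v\to0$.

**Above the threshold:** Let $k=\lfloor\min\{\beta,w\}\rfloor$, so that $d/k\to\infty$. Lemma 4.3(i) and (ii) give

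$$\log\frac{K_d}{K^v_d}\ge G-\log\frac dk-O_P\Big(1+\frac dw\Big),\qquad G=\sum_{k\le l<d}\log\frac{\mu(b_l)}{\nu(b_l)}.\tag{11}$$

Every term of $G$ is non-negative, and it is at least $c/b_l$ when $l<\tau$.

On $\{\tau<d\}$, we have $G\ge c(S-\sum_{l<k}1/b_l)$. The subtracted sum is $O_P(1)$, by Lemma 4.4(ii) at depth $k$. By Lemma 4.5, $G$ is at least of order $T^{2/3}$ in probability. The other terms in (11) are $O_P(\log\beta)=o_P(T^{2/3})$.

On $\{\tau\ge d\}$, Lemma 4.4(i) gives

$$G\ge c\,e^{-O_P(\sqrt{d/w})}\sum_{k\le l<d}1/\bar b_l .$$

- In case (i), the layers $l\ge d/2$ contribute at least $c(d/\beta)e^{5d/(8w)}$ to the sum. Hence $G\ge(d/\beta)(1+d/w)e^{-O_P(1)}$, while $\log(d/k)=\log(d/\beta)+O(1)$.
- In case (ii), the last $w$ layers contribute at least $c(w/\beta)e^{5d/(4w)}\ge ce^{\varepsilon'd/w}$, where $\varepsilon'=\frac54-(\frac45+\varepsilon)^{-1}>0$. Here $d/k=d/w\to\infty$.

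In every case, the right side of (11) tends to infinity in probability. Now apply (1). ∎

### 5.2 Proof of Theorem 4.2

**The kernels:** Here $d/w=O(\log w)$, and $\sum_{l\le d}\bar b_l^{-3}=O(w^{1-3(\kappa-t)})$ has a negative exponent. Lemma 4.4(ii) gives $b_l=\bar b_lw^{o_P(1)}$ uniformly in $l\le d$. Consequently,

$$\sum_{l<d}\frac1{b_l}=w^{1+t-\kappa+o_P(1)},\qquad\sum_{l\le d}b_l^{-3}=o_P(1),\qquad\mathbb P\big(\min_{l\le d}b_l\ge w^{1/3}\big)\to1.\tag{12}$$

Lemmas 4.3 and 2.1 give $K^v_d=O_P(d)$ and

$$\log K_d=(a+o_P(1))\sum_{l<d}\frac1{b_l}+O_P(\log w).$$

Since $1+t-\kappa>0$, the claim for $K_d^\phi$ follows from (12) and (1).

**The directions:** Mark the quantities of the ReLU network with a superscript $0$. Let $\Omega_l\in\mathcal F_{l-1}$ be the event that $b_j\ge w^{1/3}$ for all $j\le l$, and $R_j,R_j^0\ge1-w^{-1/3}$ for all $j<l$. By (12) and (5), $\mathbb P(\Omega_d)\to1$.

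On $\Omega_l$, let $\vartheta_l$ be the angle between $z(l-1)$ and $z^0(l-1)$. Let $e_l=2\sin(\vartheta_l/2)$ be the distance between the corresponding unit vectors, so that $e_1=0$. Given $\mathcal F_{l-1}$, each coordinate pair $(g,g^0)$ of $(g_l,g^0_l)$ has correlation $\cos\vartheta_l$. The arc-cosine formula [Cho and Saul, 2009] gives

$$2\mathbb E(g_+-g^0_+)^2=e_l^2-\tfrac2\pi(\sin\vartheta_l-\vartheta_l\cos\vartheta_l)\le e_l^2-ce_l^3 .$$

By (2), $\mathbb E(g\gamma(b_lg)-g_+)^2\le Cb_l^{-3}\le C/w$. Therefore

$$2\mathbb E\big(g\gamma(b_lg)-g_+^0\big)^2\le e_l^2-ce_l^3+Cw^{-1/2}.$$

Any non-zero vectors $u,u'$ satisfy

$$\Big\|\frac u{\|u\|}-\frac {u'}{\|u'\|}\Big\|^2\le\frac{\|u-u'\|^2}{\|u\|\,\|u'\|}.$$

Apply this to $u=\sigma g_l\odot\gamma(b_lg_l)$ and $u'=\sigma(g_l^0)_+$, whose squared norms are $R_l$ and $R_l^0$. With $f_l=\mathbb E[e_l^2\mathbb 1_{\Omega_l}]$, Jensen's inequality and $e_l\le2$ yield

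$$f_{l+1}\le f_l-cf_l^{3/2}+Cw^{-1/3}.$$

Since $f_1=0$, it follows that $f_l\le Cw^{-2/9}$ for all $l$.

**The norms:** Let $F$ be as in Lemma 4.2. On $\Omega_d$,

$$2\log(r_d/r^0_d)=\sum_{l<d}\big(F(R_l)-F(R^0_l)\big)\mathbb 1_{\Omega_l}.$$

The ReLU gain $R_l^0$ has drift exactly $-5/(2w)$. By (4) and (7), the $l$-th term has conditional mean $O(b_l^{-3}+w^{-3/2})$. By (12), these means sum to $o_P(1)$.

On $\Omega_l$, the difference $R_l-R_l^0$ is a conditionally i.i.d. average with mean $O(1/w)$. By Cauchy–Schwarz and (2), each summand has second moment at most $C(e_l^2+w^{-1/2})$. Since $F$ is Lipschitz, the martingale part of the sum has variance at most $C(d/w)w^{-2/9}\to0$. Hence $r_d/r_d^0\to1$ in probability.

Finally, $g_{d,1}-g^0_{d,1}\to0$ in probability because $f_d\to0$, and $g^0_{d,1}$ is standard Gaussian given $\Omega_d$. So

$$\frac{\hat y_d}{\hat y^0_d}=\frac{r_d}{r_d^0}\cdot\frac{g_{d,1}}{g^0_{d,1}}\to1\quad\text{in probability.}\qquad∎$$

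### 5.3 Proof of Theorem 4.3

Choose $\varepsilon_0\in(0,1]$ such that $\nu(b)\le m(b)\le\frac34$ for $b<\varepsilon_0$, and let $N_0$ be as in Lemma 4.5. We first show that

$$\sum_{l\ge1}\log^+m(b_l)=aS+o_P(T^{2/3}),\qquad\sum_{l<\tau}\log\mu(b_l)=aS+o_P(T^{2/3}).\tag{13}$$

Fix a large $L$. Until $b_l$ first falls below $L$, each term of either sum equals $(a+O(1/L))/b_l$. From then on, the terms of these sums and of $S$ are bounded in absolute value by $C\min\{b_l^2,1/b_l\}$. By Lemma 4.5(i) and the strong Markov property, their total has mean at most $CL^2$. Since $S=O_P(T^{2/3})$ and $L$ is arbitrary, (13) follows.

**Upper bound:** Divide the inequalities of Lemma 4.3(i) by $d^3$ and sum over $d$. Markov's inequality then gives, simultaneously for all $d$,

$$K_d\le O_P(1)\,d^3\prod_{l<d}m(b_l),\qquad K^v_d\le O_P(1)\,d^3\prod_{l<d}\nu(b_l).$$

In each product, all but at most $N_0$ of the factors are at most $\frac34$. Also,

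$$\sup_d\,d^3(\tfrac34)^{\max\{d-1-N_0,\,0\}}\le C(N_0+1)^3 .$$

By Lemma 4.5(ii) and (13),

$$\sup_dK_d^v=O_P\big((T\log\beta)^3\big),\qquad\log\sup_dK_d\le aS+o_P(T^{2/3}).$$

**Lower bound:** Apply Lemma 4.3(iii) with $N$ a large constant multiple of $T\log\beta$. By Lemma 4.5(ii), the probability of $\tau>N$ can be made arbitrarily small. With (13), this gives

$$\log K_\tau\ge\sum_{l<\tau}\log\mu(b_l)-O_P(\log\beta)=aS-o_P(T^{2/3}).$$

Thus $\log\sup_dK_d=aS+o_P(T^{2/3})$. By (1) and the bound on $\sup_dK_d^v$, the same expansion holds for $M$. Lemma 4.5(iii) completes the proof. ∎
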